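# All or Nothing: When Self-Play Preference Optimization Survives Reward Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-Play Preference Optimization (SPO; Swamy et al., 2024) rewards a trajectory by its win rate against the current policy. Its analysis uses exact, history-dependent values. Its implementation divides the win rate equally among the time steps and passes the result to an actor-critic method. We ask in which environments this shortcut still finds a Minimax Winner, and answer the question for an exact temporal-difference critic. It succeeds for all additive preferences if and only if the MDP has *all-or-nothing recall*: at each later step, a decision either can be read off the state or has no effect on the state's distribution. Such MDPs admit the usual $T^{-1/2}$ rate. In every other MDP, some preference keeps the average policy exploitable. Deterministic MDPs satisfy the condition exactly when their state graph is series-parallel. The failure can be total: even when the rater simply prefers higher returns, the learner can converge from every fully mixed initialization to an action that loses every comparison with its alternative.

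## 1 Introduction

When preferences over trajectories are intransitive, a natural target is a *Minimax Winner* (MW), a policy that no other policy beats on average. Swamy et al. (2024) showed that a single no-regret learner finds one by playing against itself. Their method, SPO, comes in two versions. The theoretical version runs soft policy iteration on histories. The practical version uses Markov policies, labels each of the $H$ steps of an episode with a $1/H$ share of its win rate, and calls a standard actor-critic method.

Their Lemma 2.7 justifies the split: it preserves total rewards, and hence optimal policies. They caution that it may trouble state-based critics, and report that it speeds up learning. The same device is used for delayed scalar rewards (Gangwani et al., 2020).

A temporal-difference (TD) critic, however, does not add up the labels of one episode. It averages the labels of all episodes that visit a state-action pair, and then adds up these averages. An action is therefore credited with the results of other episodes that later pass through the same states. This raises our question: ***in which environments does SPO still find a Minimax Winner once its reward has been split?***

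| Environment | Example | Behavior with split rewards |
|---|---|---|
| All-or-nothing recall | Generation with full context | Finds an MW (Theorem 2.3) |
| Any other deterministic MDP | Walk on a line | Improves locally, but can miss the MW (Corollary 2.6, Proposition 2.7) |
| Any other stochastic MDP | Overlapping, unequal transitions | Can miss the MW, in some MDPs by learning the worst policy (Proposition 3.1) |

*Table 1: The effect of reward splitting depends on what the state remembers.*

We make three contributions.

**1. We characterize the MDPs in which splitting is safe.** The condition involves only the dynamics and is both necessary and sufficient.

**2. We identify the two ways in which splitting fails.** Either a single decision can be confused with luck, or two decisions form a Wheatstone bridge. On a bridge, self-play with rock-paper-scissors preferences follows closed orbits, and every nonconstant orbit has the wrong time average.

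**3. We show that the failure can be as large as possible.** This already happens for the maximum-reward preference, the most benign one in the SPO experiments.

Appendix A reviews earlier work, and Appendix B contains all proofs.

## 2 Self-Play with Split Rewards

We first describe what a critic learns from split rewards, and then determine when it can be trusted.

### 2.1 Preliminaries

An MDP has disjoint finite layers $\mathcal S_1,\dots,\mathcal S_H$ and a final layer $\mathcal S_{H+1}$ containing one terminal state. It has action sets $\mathcal A(s)$ of size at most $|\mathcal A|$, an initial distribution, and transitions from each layer to the next. Every state is reachable. The MDP is *deterministic* if its initial state and transitions are. A trajectory is $\xi=(s_1,a_1,\dots,s_H,a_H)$. Policies are Markov unless stated otherwise.

**Preferences.** A preference is an antisymmetric function $\mathcal P(\xi,\xi')\in[-1,1]$, extended to policies by taking expectations. Define
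$$\mathsf{Gap}(\pi)=\max_{\pi^\star}\mathcal P(\pi^\star,\pi),$$
where both policies may depend on history. The MWs are the policies with zero gap.

A trajectory reward is *additive* if it has the form $\sum_h r(s_h,a_h)$. A preference is *additive* if
$$\mathcal P(\xi,\xi')=\sum_{h,k}W\big((s_h,a_h),(s'_k,a'_k)\big)$$
for an antisymmetric $W$. Additive preferences include differences of returns and may be intransitive. When states are histories, every preference is additive.

### 2.2 What a Critic Learns from Split Rewards

Fix a policy $\pi$ with full support. SPO uses the reward $R(\xi)=\mathcal P(\xi,\pi)$, which has mean zero under $\pi$. For $s\in\mathcal S_h$, let
$$Q(s,a)=\mathbb E_\pi[R\mid s_h=s,\ a_h=a].$$
For an additive preference, $R$ is additive. Soft policy iteration with $Q$ then attains gap $O(H\sqrt{\log|\mathcal A|/T})$ in *every* MDP, by the argument of Even-Dar et al. (2009) and Swamy et al. (2024, Corollary 2.6). Restricting attention to additive preferences therefore isolates the effect of the critic.

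A tabular TD critic trained on-policy with the labels $R/H$ has the fixed-point equation
$$\widetilde Q(s,a)=\mathbb E_\pi\big[R/H+\widetilde Q(s_{h+1},a_{h+1})\mid s_h=s,\ a_h=a\big],$$
with value zero at the terminal state. By the Markov property, the unique solution is
$$\widetilde Q(s,a)=\frac1H\sum_{k=h}^H\mathbb E_\pi\big[Q(s_k,a_k)\mid s_h=s,\ a_h=a\big].\tag{1}$$
The term $k=h$ already carries the correct signal. The later terms mix in the results of other episodes. Adding a constant to $R$ does not change any difference $\widetilde Q(s,a)-\widetilde Q(s,a')$.

> **Algorithm 1: Split SPO.** Start from a full-support policy $\pi_1$. For $t=1,\dots,T$:
> 1. Set $R_t=\mathcal P(\cdot,\pi_t)$ and compute $\widetilde Q_t$ from (1).
> 2. Set $\pi_{t+1}(a\mid s)\propto\pi_t(a\mid s)\exp(\eta\widetilde Q_t(s,a))$.
>
> Return the policy $\bar\pi$ that draws $t$ uniformly and follows $\pi_t$ for the whole episode.

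### 2.3 All-or-Nothing Recall

A *decision* is a triple $(s,a,a')$ with $s\in\mathcal S_h$ and distinct $a,a'\in\mathcal A(s)$.

**Definition 2.1.** At a step $k>h$, the decision $(s,a,a')$ is

- *forgotten* if, under every policy, $s_k$ has the same law after $(s,a)$ as after $(s,a')$;
- *recalled* if three subsets of $\mathcal S_k$ are pairwise disjoint: the states reachable from $(s,a)$, those reachable from $(s,a')$, and those reachable from $\mathcal S_h\setminus\{s\}$.

The MDP has *all-or-nothing recall* if every decision is recalled or forgotten at every later step.

Let $[a]_k$ consist of $a$ and all $a'$ for which $(s,a,a')$ is forgotten at $k$, with $[a]_h=\{a\}$. These classes partition $\mathcal A(s)$, and the partition coarsens as $k$ grows. For $C\subseteq\mathcal A(s)$, write $Q(s,C)=\mathbb E_\pi[R\mid s_h=s,a_h\in C]$.

**Lemma 2.2.** *Under all-or-nothing recall, up to a term that does not depend on $a$,*
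$$\widetilde Q(s,a)=\frac1H\sum_{k=h}^H Q(s,[a]_k).$$

Credit is thus shared only within nested groups of actions at the same state. Our main result shows that this is harmless, and that every other MDP admits a counterexample.

**Theorem 2.3.** *Fix an MDP.*

*(a) If it has all-or-nothing recall, then for every additive preference and every $\eta>0$,*
$$\mathsf{Gap}(\bar\pi)\le\frac{H^2\log(1/\pi_{\min})}{\eta T}+H\eta,\qquad \pi_{\min}=\min_{s,a}\pi_1(a\mid s).$$
*With uniform initialization and tuned $\eta$, the gap is at most $2H^{3/2}\sqrt{\log|\mathcal A|/T}$.*

*(b) Otherwise, for every $c>0$ there are an additive preference, a nonempty open set of full-support initial policies, and $g>0$ such that the step size $\eta=c/\sqrt T$ gives $\mathsf{Gap}(\bar\pi)\ge g$ for all large $T$.*

*Proof Sketch.* Part (a) follows from Lemma 2.2 and a nested entropy potential. For (b), a preference can penalize unwanted actions, so it suffices to find a bad sub-MDP. Consider those with a single binary choice. If such a choice is ever partly remembered, then for some reward the critic ranks its actions in the wrong order. Otherwise, each choice is remembered until some step and forgotten afterward. If this step never depends on later choices, the MDP has all-or-nothing recall. If it does, the MDP contains the following structure. ∎

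**Definition 2.4.** A *bridge* is an MDP with two choices: $a$ or $a'$ at $s\in\mathcal S_h$, and $b$ or $b'$ at a later state $\tilde s$ that is visited exactly when $a$ is taken. Its routes are $1=(a,b')$, $2=(a,b)$ and $3=a'$. Trajectories that miss $s$, if any, form route $0$. For some positive integers $\alpha,\gamma,\beta$, the routes are grouped as follows, starting at step $h$:
$$\underbrace{\{0\},\{1,2\},\{3\}}_{\alpha\text{ steps}}\qquad\underbrace{\{0\},\{1\},\{2\},\{3\}}_{\gamma\text{ steps}}\qquad\underbrace{\{0\},\{1\},\{2,3\}}_{\beta\text{ steps}}.$$
The laws of $(s_k,a_k)$ are equal within a group and have disjoint supports across groups. At all later steps, routes $1,2,3$ have the same law.

Give these routes the rock-paper-scissors preference $2\succ1$, $3\succ2$, $1\succ3$, and let route $0$ tie with everything. Let $p_i$ be the probability of route $i$ given that $s$ is visited. The unique MW has $p=(\frac13,\frac13,\frac13)$.

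**Lemma 2.5.** *On a bridge with this preference, every nonconstant orbit of the small-step limit of Algorithm 1 is periodic, and its time average of $p_2$ is strictly less than $1/3$.*

Three questions help to interpret the theorem.

**Q1: *Which environments have all-or-nothing recall?*** Trees do, including token generation with the full context as the state. So do MDPs whose transitions ignore the actions. The condition fails whenever two actions at a state have unequal but overlapping next-state laws. It also fails when the state holds only the last $w\ge1$ tokens and $H\ge w+2$. For deterministic dynamics it takes a classical form.

**Corollary 2.6.** *A deterministic MDP has all-or-nothing recall if and only if its state graph, with one edge per action, is two-terminal series-parallel.*

**Q2: *Why can splitting still make progress elsewhere?*** With deterministic dynamics, no update loses to its predecessor to first order.

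**Proposition 2.7.** *In a deterministic MDP with any preference, let $\pi_\eta$ be the result of one update from $\pi$. Then*
$$\frac{d}{d\eta}\mathcal P(\pi_\eta,\pi)\Big|_{\eta=0}=\frac1H\sum_{h=1}^H\mathbb E_\pi\big[Q(s_h,a_h)^2\big]\ge0.$$

The self-play reduction needs low regret, which local improvement does not provide.

**Q3: *Would an unequal split help?*** No choice of fixed positive shares does. The proof of Theorem 2.3(b) applies with weighted sums over steps, with $\alpha,\gamma,\beta$ replaced by the total shares of the three periods. One can instead put the history in the state, or stop bootstrapping. Regressing directly on the split label gives $Q/H$, which restores the guarantee in Section 2.2.

## 3 How Large Can the Failure Be?

The constant $g$ in Theorem 2.3 may be small. We now give two examples in which the gap tends to its maximum of $1$. Both use the *maximum-reward preference* $\mathcal P(\xi,\xi')=\operatorname{sign}(r(\xi)-r(\xi'))$, where $r$ is an additive ground-truth return. In both, using $Q$ in place of $\widetilde Q$ finds the optimal policy.

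**Stochastic Dynamics.** Let $H=21$. The only choice is at step 1, between a good action with reward $2$ and a bad action with reward $0$. The agent then enters one of two tracks and stays on it. The lucky track pays a total bonus of $1$, and the other pays nothing. The lucky track has probability $2/5$ after the good action and $3/5$ after the bad one. Every trajectory with the good action beats every trajectory with the bad action.

**Proposition 3.1.** *For every full-support initialization and every $\eta>0$, the log-odds of the bad action grow by at least $\eta/175$ per round. Hence $\mathsf{Gap}(\bar\pi)\to1$ as $\eta T\to\infty$.*

The critic sees the action for one step and the luck for twenty.

**Deterministic Dynamics.** Let $H=13$. The agent chooses a bit $z_1$ at step 1 and a bit $z_2$ at step 7. The state stores the most recently chosen bit. A reward is paid at step 7, with $r(11)>r(00)>r(01)=r(10)$.

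**Proposition 3.2.** *Start from the policy that chooses $1$ with probability $1/10$ at each decision. For every $\eta\in(0,1]$, the iterates converge to the trajectory $00$, and $\mathsf{Gap}(\bar\pi)\to1$ as $\eta T\to\infty$.*

This initialization is uniform if action $0$ has nine copies. The preference here is additive, since the state-action pair at step 7 determines the return.

## 4 Discussion

Equal splitting preserves every trajectory's reward, but it preserves the convergence of self-play only when the state never partly remembers a decision. Our model has an exact, on-policy, undiscounted critic and no entropy bonus, so the failures are not estimation errors. We have not analyzed replay buffers, discounting, or function approximation. In particular, our results do not contradict the empirical success of SPO. A natural next step is to bound the gap when a learned state representation has all-or-nothing recall only approximately.

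## A Related Work

**Games from Preferences.** Wang et al. (2023), Munos et al. (2024) and Swamy et al. (2024) compute equilibria of preference games. Their guarantees do not cover bootstrapping from split rewards. Additive preferences are a finite-horizon analog of the Markov decision contests of Colaço Carr et al. (2026). Yu (2026) studies per-step credit assignment from comparisons as an alternative to trajectory-level self-play.

**Reward Redistribution.** The closest earlier work is Gangwani et al. (2020), who introduce uniform redistribution and interpret it as smoothing in trajectory space. Arjona-Medina et al. (2019) show that return-preserving redistributions preserve optimal policies. Ren et al. (2022) interpolate between the uniform split and least-squares decomposition, which Efroni et al. (2021) analyze. It is well known that TD fixed points can be biased by non-Markovian signals (Singh et al., 1994; Pendrith and McGarity, 1998; Han et al., 2022). To our knowledge, earlier work neither identifies the MDPs in which the bias from splitting is harmless nor proves a rate in them.

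**Learning Dynamics and Networks.** In the small-step limit, the update in Lemma 2.2 is the nested replicator dynamics of Mertikopoulos and Sandholm (2024). Our potential adapts their nested entropy; see also Martin et al. (2022). Ordinary replicator dynamics in rock-paper-scissors have closed orbits with the correct average (Hofbauer and Sigmund, 1998), in contrast to Lemma 2.5. Corollary 2.6 parallels Milchtaich's (2006) characterization of networks immune to Braess's paradox.

## B Proofs

### B.1 Proof of Lemma 2.2

Consider term $k$ of (1). For $k=h$ it equals $Q(s,a)$. Suppose $k>h$. If there is only one class at step $k$, then neither this term nor $Q(s,[a]_k)$ depends on $a$.

Otherwise, every decision between different classes is recalled. For each class $C$, the event $\{s_h=s,a_h\in C\}$ is then determined by $s_k$. The tower property gives
$$\mathbb E_\pi[Q(s_k,a_k)\mid s_h=s,\ a_h\in C]=Q(s,C).$$
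All actions in $C$ induce the same law of $(s_k,a_k)$, so we may condition on any one of them instead. ∎

### B.2 Proof of Theorem 2.3(a)

Fix $s\in\mathcal S_h$ and $a\in\mathcal A(s)$. Put $J=H-h+1$ and $C_i=[a]_{h+i-1}$, so that $C_1=\{a\}$ and $C_{J+1}=\mathcal A(s)$. Define
$$\Phi_t=\sum_{i=1}^J\frac Hi\log\frac{\pi_t(C_{i+1}\mid s)}{\pi_t(C_i\mid s)}.$$
Each logarithm is nonnegative, so $\Phi_t\ge0$ and $\Phi_1\le H\log(1/\pi_{\min})$.

Fix a round $t$ and write $q_i=Q_t(s,C_i)$. By Lemma 2.2, the update uses $U(a')=\frac1H\sum_{k=h}^HQ_t(s,[a']_k)$. Taking expectations over $a'\sim\pi_t(\cdot\mid s)$,
$$\mathbb E[U\mid C_i]=\frac1H\Big((i-1)q_i+\sum_{l=i}^Jq_l\Big),\qquad \mathbb E[U\mid C_i]-\mathbb E[U\mid C_{i+1}]=\frac iH(q_i-q_{i+1}).$$
On $C_i$, only the first $i-1$ terms of $U$ vary. Jensen's inequality and Hoeffding's lemma give
$$\log\mathbb E[e^{\eta U}\mid C_i]=\eta\,\mathbb E[U\mid C_i]+\epsilon_i,\qquad 0\le\epsilon_i\le\frac{\eta^2(i-1)^2}{2H^2}.$$
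The left side equals $\log(\pi_{t+1}(C_i\mid s)/\pi_t(C_i\mid s))$ up to a term independent of $i$. Therefore
$$\Phi_t-\Phi_{t+1}=\eta(q_1-q_{J+1})-H\Big(\sum_{i=1}^{J-1}\frac{\epsilon_{i+1}}{i(i+1)}+\frac{\epsilon_{J+1}}J\Big)\ge\eta(q_1-q_{J+1})-\eta^2.$$

Since $R_t$ is additive, $q_1-q_{J+1}$ is the ordinary advantage $A_t(s,a)$: the expected reward before step $h$ cancels. Summing over rounds,
$$\sum_{t=1}^TA_t(s,a)\le\frac{H\log(1/\pi_{\min})}\eta+\eta T.$$
For any comparator $\pi^\star$, the performance difference identity (Kakade and Langford, 2002) gives
$$\mathcal P(\pi^\star,\pi_t)=\mathbb E_{\pi^\star}R_t-\mathbb E_{\pi_t}R_t=\sum_h\mathbb E_{\pi^\star}A_t(s_h,a_h).$$
Averaging over $t$ proves the bound. For uniform initialization, take $\eta=\sqrt{H\log|\mathcal A|/T}$. ∎

### B.3 Proof of Lemma 2.5

Let $\rho$ be the probability of visiting $s$. Route $i$ has reward $\rho R_i$, where
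$$(R_1,R_2,R_3)=(p_3-p_2,\ p_1-p_3,\ p_2-p_1).$$
Within a group of routes, $Q$ equals the group's mean reward. Put $m_{ij}=(p_iR_i+p_jR_j)/(p_i+p_j)$. Up to a common additive term, the expected value of $\frac1H\sum_{k\ge h}Q(s_k,a_k)$ on route $i$ is $\frac\rho H\widetilde R_i$, where
$$\widetilde R_1=\alpha m_{12}+(\gamma+\beta)R_1,\quad \widetilde R_2=\alpha m_{12}+\gamma R_2+\beta m_{23},\quad \widetilde R_3=(\alpha+\gamma)R_3+\beta m_{23}.$$

**The flow.** Set
$$u=\log\frac{p_2}{p_1},\quad v=\log\frac{p_2}{p_3},\quad x=\frac1{1+e^u},\quad y=\frac1{1+e^v}.$$
The log-odds of $b$ are $u$. If $\theta$ denotes the log-odds of $a$, then $v=\theta-\log(1+e^{-u})$. One round of Algorithm 1 is an Euler step of size $\eta\rho/H$ for
$$\dot u=\widetilde R_2-\widetilde R_1,\qquad\dot\theta=x\widetilde R_1+(1-x)\widetilde R_2-\widetilde R_3.\tag{2}$$
This is the small-step limit, and it gives $\dot v=\dot\theta+x\dot u=\widetilde R_2-\widetilde R_3$.

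Let $X=R_2-R_1=1-3p_3$ and $Y=R_2-R_3=3p_1-1$. Since $m_{12}=R_2-xX$ and $m_{23}=R_2-yY$,
$$\dot u=(\beta+\gamma)X-\beta yY,\qquad \dot v=(\alpha+\gamma)Y-\alpha xX.\tag{3}$$

**Orbits are closed.** The identities $y(1-p_1)=p_3$ and $x(1-p_3)=p_1$ give
$$X-yY=1-2y=\tanh(v/2),\qquad Y-xX=2x-1=-\tanh(u/2).$$
Hence $\dot u=\partial_v\mathcal H$ and $\dot v=-\partial_u\mathcal H$, where
$$\mathcal H=\gamma\big(u+v+3\log(1+e^{-u}+e^{-v})\big)+2\alpha\log\cosh\tfrac u2+2\beta\log\cosh\tfrac v2.$$
This function is strictly convex and coercive, with its minimum at the origin. Every other orbit is a closed convex level curve, traversed clockwise.

**Their averages are wrong.** Put $D=(\alpha+\gamma)(\beta+\gamma)-\alpha\beta xy>0$. Solving (3) for $X$ and $Y$ yields
$$3p_2-1=X-Y=F\dot u-G\dot v,\qquad F=\frac{\alpha+\gamma-\alpha x}D,\quad G=\frac{\beta+\gamma-\beta y}D.$$
The function $D$ has positive partial derivatives in $u$ and $v$. The numerator of $F$ is positive and independent of $v$, so $\partial_vF<0$. Likewise $\partial_uG<0$. For a clockwise orbit enclosing $\Omega$, Green's theorem gives
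$$\oint(3p_2-1)\,dt=\iint_\Omega(\partial_vF+\partial_uG)\,du\,dv<0.\tag{4}$$
∎

### B.4 The Two Obstructions

A *sub-MDP* keeps a nonempty set of actions at each state and deletes unreachable states.

Take a decision $(s,a,a')$ at layer $h$ and a deterministic policy $d$ that reaches $s$ with positive probability. Their *fork* is the sub-MDP that allows $a$ and $a'$ at $s$ and follows $d$ elsewhere. Let $\mu_k,\mu'_k,\mu^0_k$ be the laws of $s_k$ given $(s,a)$, given $(s,a')$, and given $s_h\ne s$. Omit $\mu^0_k$ if the last event is impossible.

The fork is *clean* if there is $\tau\in\{h+1,\dots,H+1\}$ such that these laws have pairwise disjoint supports for $h<k<\tau$, and $\mu_k=\mu'_k$ for $k\ge\tau$. This *merging time* $\tau$ is the first step after $h$ at which $\mu_k=\mu'_k$. It therefore depends only on the part of $d$ after layer $h$.

**Lemma B.1.** *An MDP without all-or-nothing recall contains an unclean fork or a bridge.*

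*Proof.* Assume that all forks are clean.

**Case 1: no decision has a merging time that depends on $d$.** We show that the MDP has all-or-nothing recall. Fix $(s,a,a')$ with merging time $\tau$. Every Markov policy is a mixture of deterministic ones, so the decision is forgotten at all $k\ge\tau$.

Suppose that it is not recalled at some $h<k<\tau$. After possibly exchanging $a$ and $a'$, there are two feasible paths to the same state of $\mathcal S_k$. The path $\omega$ uses $(s,a)$, while $\omega'$ either uses $(s,a')$ or avoids $s$. Splice them so that they coincide from their first common state after layer $h$.

If $\omega'$ uses $(s,a')$, also make the paths coincide before $s$. One fork of $(s,a,a')$ then contains both, contradicting disjointness at $k$.

If $\omega'$ avoids $s$, let $s_0$ be their last common state before layer $h$, and make them coincide up to $s_0$. If there is no such state, or they take the same action there, one fork again contains both. So they take distinct actions at $s_0$, say $c$ on $\omega$ and $c'$ on $\omega'$.

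Choose $d$ consistent with both paths away from $s_0$. Under $d$, the laws of $s_k$ after $c$ and after $c'$ overlap. Thus $k$ is at least the merging time of $(s_0,c,c')$, and these laws are equal. By the assumption of this case, they stay equal when $d(s)$ changes from $a$ to $a'$. Let $\nu$ and $\nu'$ be the probabilities of reaching $s$ after $c$ and $c'$. Subtracting the two equalities gives
$$\nu(\mu_k-\mu'_k)=\nu'(\mu_k-\mu'_k).$$
Since $k<\tau$, we have $\mu_k\ne\mu'_k$, so $\nu'=\nu>0$. The policy $d$ with action $c'$ at $s_0$ therefore reaches $s$. Its fork at $(s,a,a')$ contains $\omega'$ and the part of $\omega$ after $s$. Hence $\mu_k$ and $\mu_k^0$ overlap, a contradiction.

**Case 2: the merging time of some $(s,a,a')$ depends on $d$.** Change the policy after layer $h$ one state at a time. This gives policies $d,d'$ with merging times $\tau_1<\tau_2$ that differ only at some $\tilde s\in\mathcal S_j$, where $j>h$. Write $b=d(\tilde s)$ and $b'=d'(\tilde s)$.

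The state laws up to layer $j$ are the same under both policies, so $j<\tau_1$. The state $\tilde s$ must be reachable after $a$ or $a'$, since otherwise the merging times would agree. Say it is reachable after $a$. By disjointness at $j$, it is reached in these forks only after $(s,a)$.

In fact $a$ leads to $\tilde s$ with probability one. Otherwise, take a state of $\mathcal S_{\tau_1}$ reached after $a$ without visiting $\tilde s$. It has positive probability after $a$ under both policies. Equality of laws under $d$ gives it positive probability after $a'$. The law after $a'$ is the same under $d'$, contradicting disjointness at $\tau_1<\tau_2$.

Now allow both choices, and label routes as in Definition 2.4. Cleanness gives two facts about their state laws:

- Routes $2,3,0$ have disjoint supports for $h<k<\tau_1$, and routes $2,3$ agree from $\tau_1$ on.
- Routes $1,3,0$ have disjoint supports for $h<k<\tau_2$, and routes $1,3$ agree from $\tau_2$ on.

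At step $h$, the state-action pair distinguishes the groups $\{0\},\{1,2\},\{3\}$. Routes $1,2$ have equal laws before $j$ and use different actions at $j$. They share no state at a step between $j$ and $\tau_1$, since they would then share one at $\tau_1$. We have a bridge with $\alpha=j-h$, $\gamma=\tau_1-j$ and $\beta=\tau_2-\tau_1$. ∎

**Lemma B.2.** *In an unclean fork, let $\pi$ choose $a$ and $a'$ with equal probability. There is an additive reward $R$ with $Q(s,a)>Q(s,a')$ and $\widetilde Q(s,a)<\widetilde Q(s,a')$.*

*Proof.* Work in $L^2$ of the trajectory law. Let $\Pi_k$ be conditional expectation given $(s_k,a_k)$, an orthogonal projection. Define the additive functions
$$f=\frac{\mathbf 1\{s_h=s,a_h=a\}}{\Pr(s,a)}-\frac{\mathbf 1\{s_h=s,a_h=a'\}}{\Pr(s,a')},\qquad \tilde f=\frac1H\sum_{k=h}^H\Pi_kf.$$
Then $Q(s,a)-Q(s,a')=\langle f,R\rangle$, and (1) gives $\widetilde Q(s,a)-\widetilde Q(s,a')=\langle\tilde f,R\rangle$. If $f$ and $\tilde f$ are linearly independent, a suitable $R$ lies in their span.

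Suppose instead that $\tilde f$ is a multiple of $f$. We have $\Pi_hf=f$, and for $k>h$,
$$\Pi_kf=\mathbb E[f\mid s_k]=\frac{\mu_k(s_k)-\mu'_k(s_k)}{\Pr(s_k)}.$$
Let $\tau$ be the first $k>h$ with $\Pi_kf\ne f$, or $H+1$ if there is none. Then $\sum_{k=\tau}^H\Pi_kf=\lambda f$ for some $\lambda$.

If $\lambda\ne0$, then $f$ is a function of the trajectory from step $\tau$ on. It is also a function of the trajectory before $\tau$. These two parts are independent given $s_\tau$, so $f$ is a function of $s_\tau$. This contradicts the choice of $\tau$.

Thus $\lambda=0$. Taking the inner product with $f$ gives $\sum_{k\ge\tau}\|\Pi_kf\|^2=0$, so $\mu_k=\mu'_k$ for $k\ge\tau$. For $h<k<\tau$, the state $s_k$ determines $f$, whose values distinguish the three conditioning events. The fork is clean, a contradiction. ∎

### B.5 Proof of Theorem 2.3(b)

We first show that a preference can confine the learner to a sub-MDP $\mathcal M'$. Call its state-action pairs and trajectories *native*. Call the deleted actions at its states *foreign*. Let $\pi'_t$ be $\pi_t$ conditioned on native actions at each state of $\mathcal M'$.

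**Lemma B.3.** *Let $\mathcal P'$ be an additive preference on $\mathcal M'$, and let $\mathcal U$ be a nonempty open set of its full-support policies. For every sufficiently small $\varepsilon>0$ and every $\zeta>0$, there are an additive preference on the whole MDP and a nonempty open set of full-support initial policies such that $\pi'_1\in\mathcal U$ and, for all $\eta\le1$,*
$$\pi'_{t+1}\propto\pi'_t\exp(\eta\varepsilon\widetilde Q'_t+e_t),\qquad\sum_t\|e_t\|_\infty\le\zeta,\qquad\mathsf{Gap}(\bar\pi)\ge\varepsilon\,\mathsf{Gap}'(\bar\pi').$$
*Here $\widetilde Q'_t$ and $\mathsf{Gap}'$ are computed in $\mathcal M'$ with $\mathcal P'$ and the policies $\pi'_t$.*

*Proof.* Extend the coefficients of $\mathcal P'$ by zero, and let $K\ge1$ bound the absolute value of the extended function. Let $N(\xi)$ count foreign actions. For $\varepsilon\le1/(28KH^3)$, define the additive preference
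$$\mathcal P(\xi,\xi')=\varepsilon\mathcal P'(\xi,\xi')+\frac{N(\xi')-N(\xi)}{2H}.$$
Up to a constant, $R_t=\varepsilon\mathcal P'(\cdot,\pi_t)-N/(2H)$. By (1), every foreign action has
$$\widetilde Q_t\le\varepsilon K-\frac1{2H^2}.$$

Let $\delta_t$ be the largest odds of taking a foreign action at a state of $\mathcal M'$. Let $m_t$ be the smallest probability of a native trajectory under $\pi'_t$, and put $z_t=\delta_t/m_t$. The trajectory laws of $\pi_t$ and $\pi'_t$ have total variation distance $\Pr_{\pi_t}(N\ge1)\le H\delta_t$. After conditioning on a native pair, their distance is at most $2Hz_t$. Applying these bounds to $R_t$, then to $Q_t$, and then to (1), we obtain
$$|\widetilde Q_t-\varepsilon\widetilde Q'_t|\le Cz_t$$
on native pairs, where $C$ depends only on $H$.

If $Cz_t\le\varepsilon K$, native pairs have $|\widetilde Q_t|\le2\varepsilon K$. Consequently
$$\delta_{t+1}\le\delta_te^{\eta(3\varepsilon K-1/(2H^2))},\qquad m_{t+1}\ge m_te^{-4\eta\varepsilon KH},\qquad z_{t+1}\le z_te^{-\eta/(4H^2)}.$$
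If $z_1$ is small, these bounds hold for all $t$ by induction. Then
$$\sum_t\|e_t\|_\infty\le\sum_t\eta Cz_t\le C(1+4H^2)z_1.$$
The conditions that $\pi'_1\in\mathcal U$ and that $z_1$ lie below a sufficiently small threshold define a nonempty open set.

Finally, every policy $\pi^\star$ of $\mathcal M'$ satisfies
$$\mathcal P(\pi^\star,\pi_t)\ge\varepsilon\mathcal P'(\pi^\star,\pi'_t)+\Big(\frac1{2H}-2\varepsilon K\Big)\Pr_{\pi_t}(N\ge1)\ge\varepsilon\mathcal P'(\pi^\star,\pi'_t).$$
Averaging over $t$ proves the claim about gaps. ∎

By Lemma B.1, it remains to treat two cases. Let $\eta=c/\sqrt T$, with $T$ large.

**An unclean fork.** Take $R$ from Lemma B.2, scaled so that $|R|\le1/2$, and set $\mathcal P'(\xi,\xi')=R(\xi)-R(\xi')$. By Lemma B.3, the log-odds of $a$ satisfy
$$\theta_{t+1}=\theta_t+\eta\varepsilon\,\psi(\theta_t)+\hat e_t,\qquad\sum_t|\hat e_t|\le2\zeta,$$
where $\psi$ is continuous, $|\psi|\le2$ and $\psi(0)<0$.

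Choose $\ell>0$ with $\psi<0$ on $[-\ell,0]$. Take $\mathcal U=\{\theta<-\ell\}$ and $\zeta<\ell/4$. If $\theta_t$ ever became positive, consider its last earlier visit below $-\ell$. The first positive value would be at most $-\ell+2\eta\varepsilon+2\zeta$, which is negative for large $T$. So $a$ always has probability at most $1/2$. Comparing with the policy that always takes $a$ gives
$$\mathsf{Gap}'(\bar\pi')\ge\tfrac12\Pr(s)\,\langle f,R\rangle>0.$$

**A bridge.** Use the rock-paper-scissors preference and the notation of Appendix B.3. Normalize $\min\mathcal H=0$ and take $\mathcal U=\{3/2<\mathcal H<5/2\}$. By Lemma B.3, each round is an Euler step for (2) of size $\Delta=\eta\varepsilon\rho/H$, with error $O(\|e_t\|_\infty)$.

The vector field is bounded and Lipschitz. Both $\mathcal H$ and the change of coordinates $(\theta,u)\mapsto(u,v)$ have bounded first and second derivatives. Since the flow conserves $\mathcal H$, each round changes it by $O(\Delta^2+\|e_t\|_\infty)$. The total change is $O(c^2\varepsilon^2+\zeta)$. For small $\varepsilon$ and $\zeta$, all iterates therefore stay in the annulus $1\le\mathcal H\le3$.

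Orbits in this annulus have bounded periods, because their lengths are bounded and their speed is bounded below. They all enclose $\{\mathcal H<1\}$, so the integral (4) is uniformly negative. Hence there are $L,g_0>0$ such that every orbit in the annulus has average $p_2\le\frac13-3g_0$ over every time interval of length $L$.

Divide the rounds into blocks of length $\lceil L/\Delta\rceil=O(\sqrt T)$. By the discrete Grönwall inequality, the iterates in a block stay within $O_L(\Delta+\zeta)$ of the flow started at the block's first iterate. For small $\zeta$ and large $T$, each complete block thus has average $p_2\le\frac13-2g_0$. The last, incomplete block has $o(T)$ rounds, so $\bar p_2\le\frac13-g_0$.

Let $M$ be the largest of $\bar p_3-\bar p_2$, $\bar p_1-\bar p_3$ and $\bar p_2-\bar p_1$. These numbers sum to zero, so each is at least $-2M$. Hence
$$3g_0\le1-3\bar p_2=(\bar p_3-\bar p_2)-(\bar p_2-\bar p_1)\le3M,$$
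and $\mathsf{Gap}'(\bar\pi')=\rho^2M\ge\rho^2g_0$.

In both cases, Lemma B.3 gives a positive lower bound on $\mathsf{Gap}(\bar\pi)$ that does not depend on $T$. ∎

### B.6 Proof of Corollary 2.6

We use the following theorem (Duffin, 1965; Valdes et al., 1982). An acyclic multigraph with one source and one sink is two-terminal series-parallel if and only if it contains no subdivision of the Wheatstone graph, whose edges are $s\to\tilde s$, $s\to w$, $\tilde s\to w$, $\tilde s\to z$ and $w\to z$.

In a deterministic MDP every fork is clean, since its two paths coincide once they meet. If all-or-nothing recall fails, Lemma B.1 supplies a bridge, whose three routes form such a subdivision.

Conversely, take a subdivision and consider the decision at $\tilde s$, evaluated at the layer of $w$. Its two branches occupy different states, so it is not forgotten. The state $w$ is also reachable without visiting $\tilde s$, so it is not recalled. ∎

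### B.7 Proof of Proposition 2.7

Let $\widetilde V(s)=\sum_a\pi(a\mid s)\widetilde Q(s,a)$. Determinism gives $\widetilde Q(s_h,a_h)=Q(s_h,a_h)/H+\widetilde V(s_{h+1})$. Therefore
$$\frac d{d\eta}\log\Pr_{\pi_\eta}(\xi)\Big|_{\eta=0}=\sum_h\big(\widetilde Q(s_h,a_h)-\widetilde V(s_h)\big)=\frac1H\sum_hQ(s_h,a_h)-\widetilde V(s_1).$$
Multiply by $R$ and take expectations. The state $s_1$ is fixed, $\mathbb E R=0$, and $\mathbb E[R\,Q(s_h,a_h)]=\mathbb E[Q(s_h,a_h)^2]$. ∎

### B.8 Proof of Proposition 3.1

Let $p$ and $q=1-p$ be the probabilities of the good and bad actions. Then $Q(\text{good})=q$ and $Q(\text{bad})=-p$. On the lucky track $\Lambda$, the reward $R$ equals $q+\frac35p$ after the good action and $-p+\frac25q$ after the bad one. Thus
$$\mathbb E[R\mathbf 1_\Lambda]=\tfrac25p\big(q+\tfrac35p\big)+\tfrac35q\big({-p}+\tfrac25q\big)=\tfrac6{25}(p^2+q^2)-\tfrac15pq\ge\tfrac7{100}.$$
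Since $\mathbb E R=0$,
$$\mathbb E[R\mid\Lambda]-\mathbb E[R\mid\Lambda^c]=\frac{\mathbb E[R\mathbf 1_\Lambda]}{\Pr(\Lambda)\Pr(\Lambda^c)}\ge\frac7{25}.$$
The bad action raises the probability of $\Lambda$ by $1/5$, and the last twenty steps reveal only the track. By (1),
$$21\big(\widetilde Q(\text{bad})-\widetilde Q(\text{good})\big)\ge-1+20\cdot\tfrac15\cdot\tfrac7{25}=\tfrac3{25}.$$
This gives the increment $\eta/175$. The gap of $\bar\pi$ is the average of $q$, which tends to $1$. ∎

### B.9 Proof of Proposition 3.2

Let $p_z$ be the probability of the bit string $z$. After adding $p_{00}+p_{11}$ to the reward,
$$R(00)=1-p_{11},\qquad R(01)=R(10)=0,\qquad R(11)=1+p_{00}.$$
We maintain the invariant that changing any bit from $0$ to $1$ multiplies $p_z$ by at most $1/9$. It holds initially. It implies $p_{11}\le1/81$ and, for $i=1,2$,
$$\tfrac89\le\mathbb E[R\mid z_i=0]\le1,\qquad0\le\mathbb E[R\mid z_i=1]\le\tfrac15.$$

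The average of $Q$ along the trajectory $z$ is
$$\widetilde R(z)=\tfrac1{13}\big(6\,\mathbb E[R\mid z_1]+R(z)+6\,\mathbb E[R\mid z_2]\big).$$
Changing a bit from $0$ to $1$ changes $\widetilde R$ by at most $\frac1{13}\big(2-6(\frac89-\frac15)\big)<-\frac2{13}$.

Adding the updates at the two decisions, $\log p_z$ changes by $\eta\widetilde R(z)-\epsilon(z_1)$ plus a constant. Here $\epsilon(z_1)=\log\mathbb E\,e^{\eta(\widetilde Q-\widetilde V)}$, evaluated at the state reached at step 7. The two values of $\widetilde Q$ there differ by at most $8/13$. For $\eta\le1$, Jensen's inequality and Hoeffding's lemma give $0\le\epsilon(z_1)\le8\eta^2/169\le\eta/13$.

Each ratio in the invariant is therefore multiplied by at most $e^{-\eta/13}$ per round. The invariant persists and $p_{00}\to1$ geometrically. Since $11$ beats every other trajectory, $\mathsf{Gap}(\bar\pi)=1-\bar p_{11}\to1$. ∎
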